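\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ICRegret}{\text{IC-Regret}}
\newcommand{\ICEnvy}{\text{IC-Envy}}
\newcommand{\OPT}{SW^{OPT}}

\title{Envy and Regret in Position Auctions:\\ A Short Proof and Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Colini-Baldeschi, Leonardi, Schrijvers and Sodomka proposed to bound a bidder's gain
from misreporting (\ICRegret{}) by her envy when she bids truthfully (\ICEnvy{}). Their
main theorem concerns position auctions that rank by bid and charge nonnegative linear
combinations of the bids. We derive its envy--regret assertions from one identity, under
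weaker hypotheses. If each price depends only on lower-ranked bids, then
$\ICRegret\le\ICEnvy$; their second hypothesis, on price gaps, is not needed. Equality
holds for distinct bids under a weakening of that hypothesis. The other assertions of
the theorem, that the hypotheses are necessary and that they imply individual
rationality, are false as printed. We give counterexamples, and conditional converses
for non-degenerate mechanisms.

We also show that $\ICRegret\le\ICEnvy$ fails for their extended GSP auction with ad
types. Their bound on social welfare loss nevertheless holds in both environments, with
better constants, once individual rationality and no overbidding are added to its
hypotheses.
\end{abstract}

\section{Introduction}

Many auctions for online advertising, including the generalized second-price auction
(GSP), are not incentive compatible (IC). A natural measure of the defect is
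\ICRegret{}, the most that a bidder can gain by misreporting her value \cite{FSS19}. Its
definition refers to runs of the auction that never took place. Colini-Baldeschi,
Leonardi, Schrijvers and Sodomka \cite{CLSS19} compared it with \ICEnvy{}, the most that
a truthful bidder would gain by taking over another bidder's slot and payment. This
second quantity can be read off a single run.

\begin{example}
Run GSP with slot qualities $(5,4,0)$ and truthful bids $(10,8,1)$. The prices are
$(40,4,0)$. The first bidder has utility $10$, and slot $2$ at its current price would
give her $36$. She can obtain exactly that by bidding $5$, so her envy and her regret are
both $26$. Moving up is different: the second bidder would pay $50$ for slot $1$, more
than its current price of $40$.
\end{example}

The main theorem of \cite{CLSS19} (Lemma~3.1 and Theorem~3.2 there) is about position
auctions with nonnegative linear payments. It has two conditions: (A) the price of a slot
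depends only on lower-ranked bids, and (B) the gaps between consecutive prices are at
least those of the Vickrey--Clarke--Groves auction (VCG). It asserts that (A) and (B)
together are necessary and sufficient for individual rationality and
$\ICRegret\le\ICEnvy$, and likewise for individual rationality and $\ICRegret=\ICEnvy$
when bids are distinct.

We give a short proof of the inequality and of the equality, for every mechanism that
satisfies these conditions and for others as well (Section~\ref{s:position}). We do not
prove the printed equivalence, because it is false: two-bidder examples show that the
conditions are not necessary and do not imply individual rationality. We then examine the
other two theorems of \cite{CLSS19}, on ad types (Section~\ref{s:types}) and on welfare
(Section~\ref{s:swl}). All references to statements of \cite{CLSS19} are to the arXiv
version of July 2019.

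\subsection{Related Work}

The closest argument is the one in \cite{CLSS19}, and we know of no other proof for this
class of mechanisms. It treats higher and lower slots separately. For higher slots it sums
(B) over the intervening slots to rule out envy, and then compares prices to rule out
regret. For lower slots it shows that prices do not change and discusses ties. Our
identity~\eqref{eq:main} merges the two price comparisons and gives the inequality at
once, with no cases and no use of (B). For the equality, we replace the summation by
the choice of a last favorite slot. This also reveals the condition that should take the
place of (B).

The price comparison itself is older. For GSP it is the reason why the envy-free, or
symmetric, bid profiles of Edelman, Ostrovsky and Schwarz \cite{EOS07} and Varian
\cite{V07} are Nash equilibria. D\"utting, Fischer and Parkes \cite{DFP16} use it for both
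GSP and VCG with misspecified qualities.

The Ad Types model is from \cite{CMSW19}. Bounding the gain from a misreport by the
distance to the VCG payment, as we do in Section~\ref{s:types}, is a known idea
\cite{PKE01,DM08}. The welfare bound of \cite{CLSS19} goes through semi-smoothness
\cite{LP11}, which Elzayn et al.\ \cite{ECLS21} also apply to ad types. We instead offer
each bidder her optimal slot at its current price, in the manner of the no-envy welfare
analysis of Daskalakis and Syrgkanis \cite{DS16}.

\subsection{Our Contributions}

\begin{enumerate}
\item For position auctions with nonnegative linear payments, (A) alone implies
$\ICRegret\le\ICEnvy$ (Lemma~\ref{l:ineq}). For distinct bids, (A) and a weakening
(B$^*$) of (B) imply equality (Theorem~\ref{t:eq}). These two short proofs are the core of
the paper and use no other result.
\item In the same class we characterize individual rationality. For individually rational
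mechanisms, under stated non-degeneracy assumptions, each of (A) and (B$^*$) is necessary
for equality when the other holds (Theorem~\ref{t:converse}).
\item We refute $\ICRegret\le\ICEnvy$ for extended GSP, and record a different bound on
its regret that still needs only one run (Section~\ref{s:types}).
\item We bound welfare loss by total envy without passing through regret
(Theorem~\ref{t:swl}). As in \cite{CLSS19}, every bid must be at least as good as the
truthful one and welfare must be at most $1/8$ of the optimum. We add that nobody
overbids. Total envy is then at least $6/7$ of the loss for individually rational position
auctions with (A), and at least $3/7$ of it for extended GSP. The constant claimed in
\cite{CLSS19} is $1/4$.
\end{enumerate}

\section{Preliminaries}

There are $n$ bidders and $n$ slots; unequal numbers are handled by adding worthless slots
or dropping the lowest ones. Bidder $i$ has a value $v_i\ge0$ and a public discount curve
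$\alpha_{i,1}\ge\dots\ge\alpha_{i,n}\ge0$, and slot $j$ is worth $v_i\alpha_{i,j}$ to her.
In a \emph{position auction} all bidders have the same curve
$\alpha_1\ge\dots\ge\alpha_n$.

Given nonnegative bids $\bm b$, a mechanism assigns a slot $X_i$ to each bidder $i$ and
charges the holder of slot $j$ a price $p_j\ge0$. The utility of $i$ is
$u_i(\bm b)=v_i\alpha_{i,X_i}-p_{X_i}$. The mechanism is \emph{individually rational} (IR)
if always $p_{X_i}\le b_i\alpha_{i,X_i}$. The social welfare is
$SW(\bm b)=\sum_i v_i\alpha_{i,X_i}$, its maximum over all assignments is $\OPT$, and the
loss is $SWL(\bm b)=\OPT-SW(\bm b)$.

\paragraph{IC-Regret and IC-Envy.} Fix a bidder $i$ and the other bids $b_{-i}$. Her
\emph{truthful run} is the auction on $(v_i,b_{-i})$. With the prices of that run, put
\[
U_j=v_i\alpha_{i,j}-p_j .
\]
A \emph{favorite slot} of $i$ is one that maximizes $U_j$.

\begin{definition}[\cite{CLSS19}]\label{d:envy}
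\[
\ICRegret_i=\sup_{x\ge0}u_i(x,b_{-i})-u_i(v_i,b_{-i}),\qquad
\ICEnvy_i=\max_j U_j-u_i(v_i,b_{-i}).
\]
\end{definition}

Both quantities are nonnegative and subtract the same term. Comparing them therefore means
comparing the best utility that $i$ can obtain with $\max_jU_j$.

\section{Position Auction Environments}\label{s:position}

In this section bidders are numbered by their rank in the truthful run under
consideration. Thus $b_1\ge\dots\ge b_n$, and our bidder $i$ bids $b_i=v_i$ and holds
slot $i$.

\begin{definition}[\cite{CLSS19}]
A \emph{regular mechanism} assigns slots in order of bids, breaks ties lexicographically,
and charges $p_j=\sum_k a_{j,k}b_k$ for fixed coefficients $a_{j,k}\ge0$.
\end{definition}

The two conditions of \cite{CLSS19}, and our weakening of the second, are as follows.
\begin{itemize}
\item[(A)] $a_{j,k}=0$ whenever $k\le j$.
\item[(B)] For each $j<n$, $\;p_j-p_{j+1}\ge(\alpha_j-\alpha_{j+1})b_{j+1}$.
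\item[(B$^*$)] For each $j<n$ there is an $l>j$ with
$p_j-p_l\ge(\alpha_j-\alpha_l)b_{j+1}$.
\end{itemize}
Taking $l=j+1$ shows that (B) implies (B$^*$). With $b_{n+1}=0$, GSP charges
$p_j=\alpha_jb_{j+1}$ and VCG charges $p_j=\sum_{k>j}(\alpha_{k-1}-\alpha_k)b_k$. Both
satisfy (A) and (B), as do their convex combinations.

\begin{lemma}\label{l:ineq}
In a regular mechanism with \textup{(A)}, $\ICRegret_i\le\ICEnvy_i$ for every bidder and
all bids.
\end{lemma}

\begin{proof}
Suppose that $i$ bids $x$ and wins slot $j$. The bid of rank $k>j$ is now the $(k-1)$st
highest competing bid, which is $b_{k-1}$ if $k\le i$ and $b_k$ otherwise. By (A) no other
bid enters her payment, so
\begin{equation}\label{eq:main}
u_i(x,b_{-i})\;=\;U_j-\sum_{j<k\le i}a_{j,k}\,(b_{k-1}-b_k)\;\le\;U_j .
\end{equation}
Hence no bid gives her more than $\max_jU_j$.
\end{proof}

\begin{theorem}\label{t:eq}
In a regular mechanism with \textup{(A)}, if the bids of the truthful run are distinct and
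satisfy \textup{(B)}, or merely \textup{(B$^*$)}, then $\ICRegret_i=\ICEnvy_i$.
\end{theorem}

\begin{proof}
Let $j$ be the last favorite slot of $i$. If $j<i$, then $b_{j+1}\ge v_i$, so the slot
$l>j$ given by (B$^*$) has $U_l\ge U_j$, a contradiction. Hence $j\ge i$.

The sum in \eqref{eq:main} is then empty, so any bid in $(b_{j+1},b_j)$ wins slot $j$ with
utility $U_j$. This interval is empty only if $j=n$ and $b_n=0$. In that case either $i=n$
and she already holds a favorite slot, or slot $n-1\ge i$ is free, hence also a favorite,
and we use it instead.
\end{proof}

This completes the proof of the envy--regret assertions of the main theorem.

\subsection{Necessity and Individual Rationality}

The remaining assertions of Lemma~3.1 and Theorem~3.2 in \cite{CLSS19} fail already for two
bidders.

\begin{example}[Neither (A) nor (B) is necessary]\label{ex:nec}
Let $\alpha=(2,1)$ and $p_1=p_2=b_2$. This mechanism is IR. It violates (A), and it
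violates (B) whenever $b_2>0$. Consider a truthful bidder of value $v$ facing a bid $c$.
If she holds slot $1$, her utility is $2v-c\ge v$. Slot $2$ is worth only $v$, so her envy
and regret are $0$. If she holds slot $2$, her utility is $0$ and her envy is $2v-v=v$.
Bidding $0$ gives her $v$, while winning slot $1$ gives her $2v-c\le v$, so her regret is
also $v$. Thus $\ICRegret=\ICEnvy$ at all bids.
\end{example}

\begin{example}[(A) and (B) do not imply IR]
Let $\alpha=(2,1)$, $p_1=3b_2$ and $p_2=0$. Both conditions hold, but at bids $(5,4)$ the
winner pays $12$ for a slot on which she bid $10$.
\end{example}

What does hold is that each of (A) and (B$^*$) is necessary in the presence of the other.
Put $\alpha_{n+1}=0$.

\begin{theorem}\label{t:converse}
Consider a regular mechanism.
\begin{enumerate}
\item[(i)] It is IR if and only if, for every $j$, we have $a_{j,k}=0$ for $k<j$ and
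$\sum_ka_{j,k}\le\alpha_j$.
\item[(ii)] Suppose that it is IR and that $\alpha_j>\alpha_{j+1}$ whenever $\alpha_j>0$.
If \textup{(B$^*$)} and $\ICRegret\le\ICEnvy$ hold at all distinct bids, then \textup{(A)}
holds.
\item[(iii)] Suppose that it is IR, satisfies \textup{(A)}, and has $a_{j,j+1}>0$ whenever
$j<n$ and $\alpha_j>0$. If $\ICRegret=\ICEnvy$ for every bidder at a vector of distinct
truthful bids, then \textup{(B$^*$)} holds at that vector.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The conditions give $p_j\le\alpha_jb_j$. Conversely, apply this inequality to the
vector of $j-1$ ones followed by zeros, and to the vector of all ones.

(ii) By (i) we need only exclude $a_{j,j}>0$, which would force $\alpha_j>0$. Take distinct
bids with $b_j=v_j=1$ and all lower bids below $\varepsilon<1$. By bidding $\varepsilon$,
bidder $j$ keeps her slot and, by IR, gets at least $(1-\varepsilon)\alpha_j$. The first
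paragraph of the proof of Theorem~\ref{t:eq}, which does not use (A), gives her a favorite
slot $l\ge j$. So $\max_lU_l\le\max\{\alpha_j-a_{j,j},\,\alpha_{j+1}\}<\alpha_j$, and her
regret exceeds her envy for small $\varepsilon$.

(iii) Fix $j<n$. If $\alpha_j=0$, then $p_j=p_{j+1}=0$ by IR, and $l=j+1$ works. Otherwise
consider bidder $i=j+1$. By \eqref{eq:main} her utility takes finitely many values, so
some bid attains $\max_lU_l$. It wins a favorite slot $l$ for which the sum in
\eqref{eq:main} vanishes. For $l\le j$ that sum is at least $a_{l,l+1}(b_l-b_{l+1})>0$.
Hence $l>j$, and $U_l\ge U_j$ is the inequality in (B$^*$).
\end{proof}

One cannot replace (B$^*$) by (B) in (iii). For $\alpha=(3,2,1)$, the prices
$(2b_2,2b_3,0)$ meet the assumptions of (iii) and satisfy (B$^*$) with $l=3$, so equality
holds at all distinct bids. Yet (B) fails at bids $(5,4,3)$.

\section{The Ad Types Environment}\label{s:types}

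Now the discount curves may differ. The edge $(k,j)$ between bidder $k$ and slot $j$ has
weight $w_{k,j}=b_k\alpha_{k,j}$, and the mechanism selects a perfect matching $X$ of
maximum weight. The VCG payment of $k$ is the largest weight that the others could obtain
without her, minus the weight that they obtain in $X$. It lies in $[0,w_{k,X_k}]$ and makes
truthful bidding a dominant strategy.

We use a theorem of Leonard \cite{L83}. Among the nonnegative vectors $\pi$ such that $X_k$
maximizes $w_{k,j}-\pi_j$ over $j$ for every $k$, there is a pointwise smallest one, and
for it $\pi_{X_k}$ is the VCG payment of $k$. Fix this $\pi$, and call the edge $(k,j)$
\emph{tight} if $j$ maximizes $w_{k,j}-\pi_j$.

\begin{definition}[Extended GSP \cite{CLSS19}]
Let $i$ hold slot $j$. Among the tight edges $(k,l)$ with $l\ge j$ and $X_k\ge j$, let $t$
be the largest weight smaller than $w_{i,j}$, or $0$ if there is none. Then
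$p_j=\max\{\pi_j,t\}$.
\end{definition}

This mechanism is IR. Theorem~4.7 of \cite{CLSS19} asserts that it has
$\ICRegret\le\ICEnvy$, which is false.

\begin{example}[$\ICEnvy=0$, $\ICRegret=8$]\label{ex:egsp}
Bidder $1$ has value $10$ and curve $(1,0)$, and the weights of bidder $2$ are $(9,8)$. For
every bid $b_1>1$ the unique optimal matching gives slot $1$ to bidder $1$, the prices are
$\pi=(1,0)$, and the tight edges have weights $b_1$, $9$ and $8$. Bidding truthfully,
bidder $1$ pays $9$. She has no envy, since slot $2$ is worthless to her. If she bids $2$,
no tight edge has weight below $2$, so she pays $\pi_1=1$ and gains $8$.
\end{example}

The step that fails is Lemma~4.6 of \cite{CLSS19}: the cap $w_{i,j}$ in the definition of
$t$ falls with the bidder's own bid. The example does not depend on the nonnegative price
quoted for slot $2$. It also survives if ``smaller than'' is read as ``at most'', since the
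two payments are then $10$ and $2$.

A single run still bounds the regret if the alternatives are priced at $\pi$.

\begin{theorem}\label{t:markup}
Suppose that a mechanism selects a maximum-weight matching and always charges at least the
VCG payment, as extended GSP does. Then, in terms of the truthful run of $i$,
\[
\ICRegret_i\;\le\;p_{X_i}-\pi_{X_i}\;=\;\max_j\,(v_i\alpha_{i,j}-\pi_j)-u_i(v_i,b_{-i}).
\]
\end{theorem}

\begin{proof}
Any bid gives $i$ at most the utility that it would give her under VCG. This is at most her
truthful VCG utility, $v_i\alpha_{i,X_i}-\pi_{X_i}=\max_j(v_i\alpha_{i,j}-\pi_j)$.
\end{proof}

Example~\ref{ex:egsp} attains this bound.

\section{Measuring Social Welfare Loss with \ICEnvy{}}\label{s:swl}

Let $\bm b$ be a bid vector with $u_i(\bm b)\ge u_i(v_i,b_{-i})$ for all $i$, and let
$E=\sum_i\ICEnvy_i$, where each term is computed in that bidder's own truthful run.
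Theorem~5.3 of \cite{CLSS19} asserts that $E\ge\frac14SWL(\bm b)$ whenever
$\OPT\ge8\,SW(\bm b)$. Two further hypotheses are needed.

\begin{example}
Take $\alpha=(1,0)$ and values $(1,\frac1{10})$. Consider either GSP with bids
$(0,2)$, where a bidder overbids, or the prices $(10b_2,0)$ with bids $(0,\frac1{10})$,
where (A) and (B) hold but IR fails. In both cases each bidder would get the same utility
by bidding truthfully, and would then have no envy. So $E=0$, while
$SW(\bm b)=\frac1{10}$ and $\OPT=1$.
\end{example}

With these two situations excluded, the bound holds. This includes extended GSP, for which
the route through regret is closed by Example~\ref{ex:egsp}. As in
Definition~\ref{d:envy}, envy refers to the prices that the other bidders actually pay.

\begin{theorem}\label{t:swl}
Suppose that $b_i\le v_i$ and $u_i(\bm b)\ge u_i(v_i,b_{-i})$ for all $i$.
\begin{enumerate}
\item[(i)] In an IR regular mechanism with \textup{(A)}, $\;E\ge SWL(\bm b)-SW(\bm b)$.
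\item[(ii)] With ad types, under extended GSP or VCG, $\;E\ge SWL(\bm b)-4\,SW(\bm b)$.
\end{enumerate}
If also $\OPT\ge8\,SW(\bm b)$, then $E\ge\frac67SWL(\bm b)$ in case \textup{(i)} and
$E\ge\frac37SWL(\bm b)$ in case \textup{(ii)}.
\end{theorem}

\begin{proof}
Let $W=\sum_ib_i\alpha_{i,X_i}$ be the reported welfare at $\bm b$, so that
$W\le SW(\bm b)$. Fix an optimal assignment. For the bidder $i$ to whom it gives slot $j$,
call her truthful run \emph{run $j$}, and put
\[
\lambda_j=v_i\alpha_{i,j}-\ICEnvy_i-u_i(v_i,b_{-i})=v_i\alpha_{i,j}-\max_lU_l .
\]
Since discounts are non-increasing, every slot $l\le j$ costs at least $\lambda_j$ in run
$j$. Summing over $j$ and using $\sum_iu_i(v_i,b_{-i})\le\sum_iu_i(\bm b)\le SW(\bm b)$
gives
\begin{equation}\label{eq:swl}
E\;\ge\;SWL(\bm b)-\sum_j\lambda_j .
\end{equation}

For (i), sort $\bm b$ so that $b_1\ge\dots\ge b_n$. Run $j$ changes only one bid, so its
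bids of rank greater than $j$ are at most $b_j$. By (A) and
Theorem~\ref{t:converse}(i), slot $j$ costs at most $\alpha_jb_j$ in that run. Hence
$\sum_j\lambda_j\le\sum_j\alpha_jb_j=W$. For (ii), Appendix~\ref{a:swl} shows that
$\sum_j\lambda_j\le4W$. Both bounds now follow from \eqref{eq:swl}. Finally,
$\OPT\ge8\,SW(\bm b)$ says that $SW(\bm b)\le\frac17SWL(\bm b)$.
\end{proof}

\section{Conclusions}

In a regular mechanism whose prices depend only on lower-ranked bids, envy bounds regret
because no bidder can obtain a slot below its current price. With distinct bids and
(B$^*$), she can obtain a favorite slot at exactly that price. Extended GSP lacks the first
property, although its welfare loss is still controlled by envy under the hypotheses of
Theorem~\ref{t:swl}. We leave open a description, in terms of coefficients alone, of all
regular mechanisms with $\ICRegret=\ICEnvy$. It would have to include
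Example~\ref{ex:nec}.

\begin{thebibliography}{99}

\bibitem{CLSS19} R.~Colini-Baldeschi, S.~Leonardi, O.~Schrijvers, and E.~Sodomka.
Envy, regret, and social welfare loss. arXiv:1907.07721, 2019. Conference version in
\emph{The Web Conference}, pages 2913--2919, 2020.

\bibitem{CMSW19} R.~Colini-Baldeschi, J.~Mestre, O.~Schrijvers, and C.~A. Wilkens.
The ad types problem. arXiv:1907.04400, 2019.

\bibitem{DS16} C.~Daskalakis and V.~Syrgkanis. Learning in auctions: Regret is hard, envy
is easy. In \emph{FOCS}, 2016. arXiv:1511.01411.

\bibitem{DM08} R.~Day and P.~Milgrom. Core-selecting package auctions.
\emph{International Journal of Game Theory}, 36:393--407, 2008.

\bibitem{DFP16} P.~D\"utting, F.~Fischer, and D.~C. Parkes. Non-truthful position auctions
are more robust to misspecification. arXiv:1602.07593.

\bibitem{EOS07} B.~Edelman, M.~Ostrovsky, and M.~Schwarz. Internet advertising and the
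generalized second-price auction: Selling billions of dollars worth of keywords.
\emph{American Economic Review}, 97(1):242--259, 2007.

\bibitem{ECLS21} H.~Elzayn, R.~Colini-Baldeschi, B.~Lan, and O.~Schrijvers. Equilibria in
auctions with ad types. arXiv:2103.06177, 2021.

\bibitem{FSS19} Z.~Feng, O.~Schrijvers, and E.~Sodomka. Online learning for measuring
incentive compatibility in ad auctions. arXiv:1901.06808, 2019.

\bibitem{L83} H.~B. Leonard. Elicitation of honest preferences for the assignment of
individuals to positions. \emph{Journal of Political Economy}, 91(3):461--479, 1983.

\bibitem{LP11} B.~Lucier and R.~Paes Leme. GSP auctions with correlated types. In
\emph{EC}, 2011.

\bibitem{PKE01} D.~C. Parkes, J.~Kalagnanam, and M.~Eso. Achieving budget-balance with
Vickrey-based payment schemes in exchanges. In \emph{IJCAI}, 2001.

\bibitem{V07} H.~R. Varian. Position auctions. \emph{International Journal of Industrial
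Organization}, 25(6):1163--1178, 2007.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{t:swl}(ii)}\label{a:swl}

It remains to show that $\sum_j\lambda_j\le4W$. Let $w$ denote the weights at $\bm b$. Every
matching, and in particular every single edge, has $w$-weight at most $W$. In each run
only one bidder changes her bid. By IR, any other bidder $k$ who holds a slot $l$ in that
run pays at most $w_{k,l}$.

\paragraph{The slots $j\ge2$.} For $r=1,\dots,\lfloor n/2\rfloor$ in turn, we choose distinct
bidders $k_r$ with
\[
w_{k_r,r}\ge\max\{\lambda_{2r},\lambda_{2r+1}\},
\]
where $\lambda_{n+1}$ is omitted if it occurs. Let $j\in\{2r,2r+1\}$ attain the maximum. In
run $j$, each of the $r+1$ slots $r,\dots,2r$ costs at least $\lambda_j$. At least $r$ of
their holders bid as in $\bm b$, so one of these is not among $k_1,\dots,k_{r-1}$. Call her
$k_r$, and let $l\ge r$ be her slot. Then $w_{k_r,r}\ge w_{k_r,l}\ge\lambda_j$, as required.
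The edges $(k_r,r)$ form a matching, so $\sum_{j\ge2}\lambda_j\le2W$.

\paragraph{The first slot.} Let $i$ be the bidder who changes to her truthful bid in run
$1$, and let $p$ and $\pi$ be the prices of that run. Recall that $\lambda_1\le p_1$. If
another bidder holds slot $1$, then $p_1\le W$. So let $i$ hold it. Her VCG payment $\pi_1$
is at most the weight that the others could obtain without her, so $\pi_1\le W$. If $p_1$
equals $\pi_1$ or the weight of another bidder's edge, then again $p_1\le W$.

The only remaining possibility is that $p_1$ is the weight of a tight edge $(i,l)$ with
$l\ne1$. Then $v_i\alpha_{i,l}=v_i\alpha_{i,1}-\pi_1+\pi_l\ge v_i\alpha_{i,1}-W$. Slot $l$ is
held by another bidder and so costs at most $W$. Hence $U_l\ge v_i\alpha_{i,1}-2W$. In every
case $\lambda_1\le2W$, and therefore $\sum_j\lambda_j\le4W$. \qed

\end{document}
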